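# Locally Private Combinatorial Semi-Bandits with Independent Arms: Logarithmic Regret without the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Combinatorial Semi-Bandits (CSB) with $m$ base arms and super arms of size at most $K$ under $\varepsilon$-Local Differential Privacy (LDP). Without privacy, Gini-weighted smoothness removes all polynomial dependence on $K$ from the regret. Chen et al. (2020) asked whether this survives privacy, and what the lower bounds are. We answer both questions for LDP.

For independent arms, one bit per user suffices to remove $K$ from the coefficient of $\ln T$. In particular, *every* CSB with independent Bernoulli arms and a known reward function in $[0,1]$ admits regret $O\big(\frac{m(\ln T+K\ln m)}{\varepsilon^2\Delta}\big)$, where $T$ is the horizon and $\Delta$ is the gap. Asymptotically this is the optimal rate of an ordinary $m$-armed private bandit. Up to logarithmic factors in $m/\Delta$, the same coefficient is attainable with probabilistically triggered arms while the triggered set stays private, and with any approximation oracle when rewards are monotone. This covers cascading bandits and influence maximization.

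The dimension does have a price elsewhere. Correlated arms force an extra factor $K$, so do reports on a single arm, and the minimax regret under Gini-weighted smoothness is $\tilde\Theta(\sqrt{mKT}/\varepsilon)$.

## 1. Introduction

In a stochastic Multi-Armed Bandit (MAB), a server repeatedly offers one of $m$ arms to a user and learns from the response. Responses are often sensitive. Under LDP each user randomizes the response before sending it, and the optimal regret becomes $\Theta(\frac{m\ln T}{\varepsilon^2\Delta})$ (Basu et al., 2019; Ren et al., 2020).

In CSB the server offers up to $K$ arms at once, so each user has a $K$-dimensional response to protect. Chen et al. (2020) asked whether the regret must pay for this dimension. They showed that it need not when the reward is Lipschitz in the $L_\infty$ norm, by letting each user report only the least observed arm.

However, Lipschitz constants can hide the dimension. The probability of a click, $1-\prod_{i\in S}(1-\mu_i)$, lies in $[0,1]$ but has $L_\infty$ constant $K$. Their bound for it is $O(\frac{mK^2\ln T}{\varepsilon^2\Delta})$. Without privacy its regret depends only logarithmically on $K$, because the reward is steep only where outcomes have small variance. Merlis and Mannor (2019) formalized this property as Gini-weighted smoothness. Chen et al. left open both removing the extra price of privacy under this condition and proving lower bounds.

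**Main Difficulty:** The non-private analysis uses the fact that an arm of small variance is learned quickly. Under LDP this is false, since the privacy noise does not shrink with the variance. Triggered arms, as in cascading bandits and influence maximization, add a second obstacle. The set of observed arms is then itself private, so the server does not know how many samples of an arm it has collected.

**Our Contributions:** Our starting point is that arms of small variance can *share a message*. If the arms are independent, one private bit can deliver a fraction $q_i$ of an observation of every arm $i$ at once, provided $\sum_i q_i\mu_i(1-\mu_i)=O(1)$. Gini-weighted smoothness says exactly that the squared gradient of the reward meets this constraint. Our results are as follows (see Table 1).

**(1)** For Gini-smooth rewards and independent arms, we remove $K$ from the coefficient of $\ln T$ (Theorem 2). With an approximation oracle we lose only a factor $\ln K$ (Theorem 1). For Bernoulli arms every bounded reward is covered (Corollary 1).

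**(2)** We prove a matching lower bound. We also show that a factor $K$ is unavoidable if arms may be correlated, or if users report on one arm only (Theorem 3). A factor $\sqrt K$ is unavoidable in the minimax regret (Theorem 4).

**(3)** For independent triggered arms and any bounded reward, we obtain the optimal coefficient of $\ln T$ up to logarithmic factors, while protecting the triggered set (Theorem 5).

| Problem | Earlier, $\varepsilon$-LDP | This paper, $\varepsilon$-LDP | Non-private (Liu et al., 2022) |
|---|---|---|---|
| Gini-smooth, independent arms | $O(\frac{mK^2}{\varepsilon^2\Delta})$ | $\Theta(\frac{m}{\varepsilon^2\Delta})$ | $O(\frac m\Delta)$ |
| Gini-smooth, correlated arms | $O(\frac{mK^2}{\varepsilon^2\Delta})$ | $\Omega(\frac{mK}{\varepsilon^2\Delta})$ | $\tilde O(\frac m\Delta)$ |
| Independent triggered arms | – | $\tilde\Theta(\frac{m}{\varepsilon^2\Delta})$ | $\tilde O(\frac m\Delta)$, under a variance-modulated condition |

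*Table 1: Coefficients of $\ln T$ for rewards in $[0,1]$ and unit smoothness constants. Tildes hide logarithms of $m/\Delta$. The earlier bounds are from Chen et al. (2020).*

Section 2 gives the setting and three tools. Section 3 treats Gini-smooth rewards and Section 4 treats triggered arms. The theorems are proved in the appendices.

### 1.1 Other Related Work

Wang et al. (2021) study cascading bandits under LDP. They lose a factor $K^2$, or $K\ln(1/\delta)$ under approximate privacy, and their server updates its counters from the exact click position. Richard (2026) studies locally private tabular reinforcement learning, where each user reports one sampled step of a trajectory. Kamath et al. (2019) rescale coordinates by their variances to learn product distributions under central privacy.

Without privacy, triggered arms were introduced by Chen et al. (2016). Wang and Chen (2017) and Liu et al. (2022) sharpened the bounds, and our proof of Theorem 1 uses their style of charging regret to base arms. Ellipsoidal confidence regions for independent arms go back to Combes et al. (2015). Other borrowed ideas are credited where they are used.

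## 2. Preliminaries

### 2.1 Combinatorial Semi-Bandits

There are $m\ge2$ base arms and a family $\mathcal S$ of super arms, each a nonempty subset of $[m]$ of size at most $K\le m$. In round $t$ the server plays $S_t\in\mathcal S$. A new user draws $X_t\in[0,1]^m$ from an unknown distribution with mean $\mu$ and sees the coordinates in $S_t$. The expected reward $r_\mu(S)$ is a known function of $(\mu_i)_{i\in S}$. We write $\mathrm{opt}_\mu=\max_Sr_\mu(S)$.

Let $v(x)=x(1-x)$ and
$$G_S(x)=\Big\{g\in[0,1]^m:\ g_i=0\text{ for }i\notin S,\ \ \sum_i g_i^2v(x_i)\le1\Big\}.$$

**Assumption 1 (Independence).** The coordinates of $X_t$ are independent.

**Assumption 2 ($\gamma$-Gini smoothness).** Each map $x\mapsto r_x(S)$ is continuous on $[0,1]^m$ and differentiable in the interior, where $(|\partial_ir_x(S)|/\gamma)_i\in G_S(x)$.

**Assumption 3 (Monotonicity).** Each $r_x(S)$ is nondecreasing in every $x_i$.

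In the notation of Merlis and Mannor (2019), $\gamma=\max\{\gamma_g,\gamma_\infty\}$.

**Fact 1.** *(i) Under Assumption 2, for any $S,x,x'$ there are a point $z$ on the segment $[x,x']$ and $g\in G_S(z)$ with $|r_x(S)-r_{x'}(S)|\le\gamma\sum_ig_i|x_i-x_i'|$.*

*(ii) If the arms are independent Bernoulli variables and $r_\mu(S)=\mathbb E R(S,X_S)$ with $R\in[0,1]$, then Assumption 2 holds with $\gamma=1$.*

*Proof.* Part (i) is the mean value theorem, extended to the boundary by compactness. In (ii), $\partial_ir=\mathbb E[R\mid X_i=1]-\mathbb E[R\mid X_i=0]\in[-1,1]$. Bessel's inequality for the orthonormal variables $(X_i-\mu_i)/\sqrt{v(\mu_i)}$ gives $\sum_iv(\mu_i)(\partial_ir)^2\le\mathrm{Var}\,R\le1$. ∎

An $(\alpha,\beta)$-*approximation oracle* maps $\nu\in[0,1]^m$ to a super arm $S$ such that $r_\nu(S)\ge\alpha\,\mathrm{opt}_\nu$ with probability at least $\beta$. We also assume that $r_\nu(S)$ can be evaluated.

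The gap of $S$ is $\Delta_S=\alpha\,\mathrm{opt}_\mu-r_\mu(S)$, and $\mathrm{Reg}(T)=\mathbb E\sum_{t\le T}\Delta_{S_t}$. For nonnegative rewards this dominates the usual $(\alpha,\beta)$-regret. Let $\Delta$ and $\Delta_{\max}$ be the smallest and largest positive gaps. Let $\Delta^i_{\min}$ be the smallest positive gap of a super arm containing $i$. Sums involving $\Delta^i_{\min}$ run over the arms for which it is defined.

Throughout, $0<\varepsilon\le1$, the horizon $T\ge3$ is known, and $O(\cdot)$ hides only absolute constants. Put
$$s=8/\varepsilon,\qquad H=\lceil\log_2T\rceil,\qquad a=16\ln(2mH),\qquad L=Ka+8\ln T.$$
Since $K\ln\ln T\le K\ln K+\ln T$, we have $L=O(\ln T+K\ln m)$.

### 2.2 Local Differential Privacy

**Definition 1.** A mechanism $\mathcal A$ is $\varepsilon$-LDP if $\Pr(\mathcal A(x)\in U)\le e^\varepsilon\Pr(\mathcal A(x')\in U)$ for all inputs $x,x'$ and events $U$. An algorithm is $\varepsilon$-LDP if all it receives from user $t$ is the output of such a mechanism, which it may choose using earlier messages.

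All our algorithms use the following variant of the $L_2$ mechanism of Duchi et al. (2018). As in Bassily and Smith (2015), public randomness shortens the message to one bit.

The user holds $y\in\mathbb R^d$ with $\|y\|_2^2\le2$. The server draws $\sigma\sim N(0,I_d)$. The user returns $B\in\{\pm1\}$ and the server forms $Z$, where
$$\mathbb E[B\mid y,\sigma]=\tanh(\varepsilon/2)\,\frac{\|y\|_2}{\sqrt2}\,\mathrm{sign}\langle\sigma,y\rangle,\qquad Z=\frac{\sqrt\pi\,B\sigma}{\tanh(\varepsilon/2)}.$$

**Lemma 1.** *This randomizer is $\varepsilon$-LDP. If $y$ is random and independent of $\sigma$, then $\mathbb EZ=\mathbb Ey$ and $\mathbb Ee^{\langle\lambda,Z-\mathbb EZ\rangle}\le e^{s^2\|\lambda\|_2^2/2}$ for all $\lambda$.*

*Proof.* Each value of $B$ has probability between $(1\pm\tanh(\varepsilon/2))/2$, and these two numbers have ratio $e^\varepsilon$. Unbiasedness follows from $\mathbb E[\sigma\,\mathrm{sign}\langle\sigma,y\rangle\mid y]=\sqrt{2/\pi}\,y/\|y\|_2$ for $y\ne0$.

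Let $U=\langle\lambda,Z\rangle$ and let $U'$ be an independent copy. Then $\mathbb Ee^{U-\mathbb EU}\le\mathbb E\cosh(U-U')\le\mathbb E\cosh(2U)$. The last quantity does not depend on $B$, and it equals $\exp(2\pi\|\lambda\|_2^2/\tanh^2(\varepsilon/2))$. Finally, $\tanh(\varepsilon/2)\ge0.46\,\varepsilon$. ∎

To meet the norm constraint we use *truncation*. Given a sequence $y_1,y_2,\dots$ with entries of norm at most 1, keep $y_k$ if $\sum_{l<k}\|y_l\|^2<1$, and replace it by $0$ otherwise. The result has squared norm at most 2. Whether $y_k$ is kept depends only on earlier entries.

Let $\xi_t=Z_t-\mathbb E[Z_t\mid\text{past}]$. Call $\zeta\in\mathbb R^M$ a *noise vector* if:

- each $\zeta_j$ is a linear combination of entries $\xi_{t,i}$, where the coefficient of $\xi_{t,i}$ is fixed before round $t$;
- the squared coefficients of each $\zeta_j$ sum to at most $s^{-2}$;
- no entry $\xi_{t,i}$ is used in two different $\zeta_j$.

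**Lemma 2.** *If $\zeta$ is a noise vector and $M\le(mH)^4$, then with probability at least $1-2/T^2$,*
$$\sum_j(\zeta_j^2-a)_+\le8\ln T.\tag{1}$$

*Proof.* Lemma 1 and the exponential supermartingale give $\mathbb Ee^{\langle\lambda,\zeta\rangle}\le e^{\|\lambda\|^2/2}$. For $U\subseteq[M]$, averaging over $\lambda\sim N(0,I_U/2)$ gives $\mathbb Ee^{\|\zeta_U\|^2/4}\le2^{|U|/2}$. Hence
$$\mathbb Ee^{\frac14\sum_j(\zeta_j^2-a)_+}\le\sum_U\mathbb Ee^{(\|\zeta_U\|^2-a|U|)/4}\le(1+\sqrt2e^{-a/4})^M\le2.$$
Markov's inequality completes the proof. ∎

### 2.3 Optimism with an Approximation Oracle

Our confidence regions have the form $\sum_i\ell_i(x_i)\le8\ln T$, for continuous penalties $\ell_i:[0,1]\to[0,\infty)$. An oracle cannot optimize over such a region directly. We take the best of many random guesses, an idea used in other forms by Agrawal et al. (2017) and Wang and Zhu (2022).

**Procedure Select.**

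1. Draw $\lceil4\beta^{-1}\sqrt T\ln T\rceil$ vectors $E\in\mathbb R^m$ with independent exponential entries of mean 16.
2. For each, set $\nu_i=\max\{x:\ell_i(x)\le E_i\}$. Discard $E$ if one of these sets is empty, or if the $K$ largest entries of $E$ sum to more than $L$.
3. Call the oracle on each remaining $\nu$. Return the pair $(\nu,S)$ with the largest $r_\nu(S)$, or an arbitrary pair if none remains.

**Lemma 3.** *Suppose Assumption 3 holds and $\sum_i\ell_i(\mu_i)\le8\ln T$. With probability at least $1-T^{-2}$, the returned pair satisfies*
$$r_\nu(S)\ge\alpha\,\mathrm{opt}_\mu\qquad\text{and}\qquad\sum_{i\in S}\ell_i(\nu_i)\le L.\tag{2}$$

*Proof.* A draw has $E_i\ge\ell_i(\mu_i)$ for all $i$ with probability at least $T^{-1/2}$. Given this, the excesses are again exponential, so with probability at least $1/2$ they are all at most $16\ln(2m)\le a$. Such a draw is retained and has $\nu\ge\mu$. Thus each draw produces a pair satisfying the first inequality with probability at least $\beta/(2\sqrt T)$. Every retained pair satisfies the second. ∎

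Without Assumption 3, one may instead maximize $r_\nu(S)$ exactly subject to $\sum_i\ell_i(\nu_i)\le L$. This gives (2) with $\alpha=1$.

## 3. Gini-Smooth CSB with Privacy Guarantee

### 3.1 An Oracle-Based Algorithm with Near-Optimal Guarantee

Given a center $c\in[0,1]^m$ and weights $q\in[0,1]^S$, the *pooled report* is the output of the randomizer on the truncation of $(\sqrt{q_i}(X_i-c_i))_{i\in S}$, in index order. Call $q$ *affordable* if $\sum_iq_i\mathbb E(X_i-c_i)^2\le1/4$. We check this condition through
$$\mathbb E(X_i-c_i)^2\le v(c_i)+(\mu_i-c_i)(1-2c_i)\le v(c_i)+|\mu_i-c_i|.\tag{3}$$
The first step uses $X_i^2\le X_i$, and is an equality for Bernoulli arms.

**Lemma 4.** *Under Assumption 1, consider a set of rounds with affordable weights in which arm $i$ has center $c_i$. Let $A_i=\sum_t\sqrt{q_{t,i}}Z_{t,i}$ and $W_i=\sum_tq_{t,i}>0$. Let $c_i^+$ be the projection of $c_i+A_i/W_i$ onto $[0,1]$. Then*
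$$|c_i^+-\mu_i|\le\tfrac14|c_i-\mu_i|+\frac1{W_i}\Big|\sum_t\sqrt{q_{t,i}}\,\xi_{t,i}\Big|.$$

*Proof.* Given the past, the event that coordinate $i$ is kept is independent of $X_{t,i}$. By Markov's inequality it has probability $\kappa_t\in[3/4,1]$. Hence $Z_{t,i}=\kappa_t\sqrt{q_{t,i}}(\mu_i-c_i)+\xi_{t,i}$. Substitute this into $A_i$. ∎

So truncation biases the estimate only by a quarter of the previous error, and re-centering removes this bias geometrically. This is the only use of independence in this section.

Algorithm 1 spends the affordable weight where uncertainty is largest. Like the algorithm of Chen et al. (2020), it always serves the least observed arm. Let $n_0=8s^2L/K$ and $\rho=16s^2L$.

**Algorithm 1 (Pooled-CUCB).** Start with $c_i=A_i=W_i=0$ and $n_i=n_0$. In each round:

1. If this is the first round or some $n_i$ has changed, obtain $(\nu,S)$ from Select with $\ell_i(x)=\big(n_i(x-c_i)^2-n_0\big)_+/(8s^2)$.
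2. Solve the convex program of maximizing $\sum_{i\in S}q_i/n_i$ over $q\in[0,1]^S$, subject to
$$\sum_iq_iv(c_i)+\Big(\rho\sum_iq_i^2/n_i\Big)^{1/2}\le\frac18.$$
3. Let $I=\arg\min_{i\in S}n_i$, and replace $q_I$ by $\max\{q_I,1/8\}$.
4. Play $S$ and receive the pooled report $Z$. For $i\in S$, add $\sqrt{q_i}Z_i$ to $A_i$ and $q_i$ to $W_i$.
5. For each $i$ with $W_i\ge4n_i$, set $c_i\leftarrow c_i^+$ and $n_i\leftarrow4n_i$, and reset $A_i$ and $W_i$ to $0$.

**Theorem 1.** *Algorithm 1 is $\varepsilon$-LDP and makes $O(\beta^{-1}m\sqrt T\ln^2T)$ oracle calls. Under Assumptions 1–3,*
$$\mathrm{Reg}(T)\le O\bigg(\frac{L\ln(2K)}{\varepsilon^2}\sum_i\Big(\frac{\gamma^2}{\Delta^i_{\min}}+\gamma\Big)\bigg)+2\Delta_{\max},$$
*and*
$$\mathrm{Reg}(T)\le O\bigg(\frac{\gamma\sqrt{mTL\ln(2K)}}{\varepsilon}+\frac{\gamma mL\ln(2K)}{\varepsilon^2}\bigg)+2\Delta_{\max}.$$

The proof is in Appendix A. In the coefficient of $\ln T$, the earlier factor $K^2$ has become $\ln K$. Privacy holds for every input, whether or not the arms are independent.

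### 3.2 An Elimination Algorithm with Optimal Guarantee

If computation is unrestricted, we can remove both the factor $\ln K$ and monotonicity. We combine pooled reports with phased elimination and optimal design (see Lattimore and Szepesvári, 2020, Chapters 21–22). Here $\alpha=1$.

**Algorithm 2 (Pooled-Elimination).** Let $w_k=K2^{-k}$ and $N_k=16s^2mL(1+4w_k)/w_k^2$. Start with $\mathcal C_0=[0,1]^m$ and $c^0=0$. In phase $k=1,2,\dots$:

1. Pick any $x\in\mathcal C_{k-1}$; if there is none, play arbitrarily from now on. Delete every super arm whose value $r_x$ is more than $4\gamma w_{k-1}$ below that of the best remaining one.
2. Let $\mathcal G_k$ be the union of $G_S(z)$ over the remaining $S$ and all $z\in\mathcal C_{k-1}$. Let $U_k$ be the union of the remaining super arms.
3. Choose a distribution $\pi$ on $\mathcal G_k$, with at most $m+1$ atoms, that maximizes $\sum_{i\in U_k}\ln\mathbb E_\pi g_i^2$.
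4. For each atom $g$, play a super arm from which it arose $\lceil N_k\pi(g)\rceil$ times. Collect pooled reports with center $c^{k-1}$ and weights $q_i=g_i^2/(4+16w_k)$.
5. Update the centers in $U_k$ as in Lemma 4 to obtain $c^k$. Set
$$\mathcal C_k=\Big\{x\in\mathcal C_{k-1}:\ \sum_ig_i|x_i-c_i^k|\le w_k\text{ for all }g\in\mathcal G_k\Big\}.$$

**Theorem 2.** *Algorithm 2 is $\varepsilon$-LDP. Under Assumptions 1 and 2,*
$$\mathrm{Reg}(T)\le O\bigg(\frac{m(\ln T+K\ln m)}{\varepsilon^2}\Big(\frac{\gamma^2}{\Delta}+\Delta_{\max}\Big)\bigg).$$

The proof is in Appendix B. Together with Fact 1(ii), it gives a guarantee with no structural condition on the reward.

**Corollary 1.** *Every CSB with independent Bernoulli arms and a known reward function with values in $[0,1]$ has an $\varepsilon$-LDP algorithm with one-bit messages and regret $O\big(\frac{m(\ln T+K\ln m)}{\varepsilon^2\Delta}\big)$.*

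### 3.3 Lower Bounds

We take $\alpha=1$ and allow messages of any length. An algorithm is *consistent* on a class of distributions if its regret on each of them is $o(T^p)$ for every $p>0$. It uses *one-arm reports* if each message is computed from a single outcome $X_{t,I_t}$, where $I_t$ is chosen before $X_t$ is drawn.

**Theorem 3.** *Let $K$ divide $m$, $m\ge2K$ and $0<\Delta\le\gamma/4$. Each statement below holds on some instance that satisfies Assumptions 1–3, has expected rewards in $[0,\gamma]$, and has all positive gaps equal to $\Delta$.*

*(a) Every $\varepsilon$-LDP algorithm that is consistent on product distributions has*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\ge\frac{(m-1)\gamma^2}{48\,\varepsilon^2\Delta}.$$

*(b) If in addition the algorithm is consistent on correlated distributions, or uses one-arm reports, then*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\ge\frac{(m-K)K\gamma^2}{48\,\varepsilon^2\Delta}.$$

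Part (a) is the known MAB bound, and shows that Theorem 2 has the optimal coefficient for rewards in $[0,\gamma]$. Part (b) shows that both independence and pooling are necessary. The non-private bounds of Merlis and Mannor allow arbitrary correlations, so the need for independence is caused by privacy.

**Theorem 4.** *Let $K$ divide $m$, $m\ge2K$ and $T\ge m/\varepsilon^2$. There are a family $\mathcal S$ and a reward satisfying Assumptions 2 and 3 such that every $\varepsilon$-LDP algorithm has $\mathrm{Reg}(T)\ge\gamma\sqrt{mKT}/(184\,\varepsilon)$ on some product distribution.*

Thus the second bound of Theorem 1 is optimal up to logarithmic factors for $T\ge mK/\varepsilon^2$, apart from the additive $\Delta_{\max}$. The non-private rate is $\tilde O(\gamma\sqrt{mT})$ (Merlis and Mannor, 2019). Theorems 3 and 4 are proved in Appendices C and D.

## 4. CSB with Triggered Arms and Privacy Guarantee

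### 4.1 Setting and Reports

The arms are now independent Bernoulli variables. Each action has a set of at most $K$ triggerable arms, and we write $S$ for both the action and this set. A known rule reveals distinct arms $i_1,\dots,i_\tau\in S$ to the user, one at a time. The next arm, and the decision to stop, are determined by the outcomes revealed so far. The reward $R\in[0,1]$ is any known function of the action and the revealed outcomes, and $r_\mu(S)=\mathbb ER$. The whole revealed sequence is private.

In a cascading bandit, the user scans a list until the first click. In influence maximization under the independent cascade model, a breadth-first search reveals the edges leaving active nodes, and $R$ is the fraction of nodes reached. The protected record is then the entire cascade.

Fix a hypothesis $\nu\in[0,1]^m$. Let $V_k$ be the expected reward given the first $k$ revealed outcomes, when the remaining arms have means $\nu$. Then $V_0=r_\nu(S)$, $V_\tau=R$, and
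$$V_k-V_{k-1}=h_k(X_{i_k}-\nu_{i_k}),$$
where $h_k\in[-1,1]$ is determined by the first $k-1$ outcomes. The user obtains $h_k$ from two evaluations of $r$.

The user will report these increments. Their sum of squares is typically of constant order, however many arms are triggered. The same fact underlies horizon-free reinforcement learning (Zhang et al., 2021).

Let $\eta_i=\sqrt{v(\nu_i)+1/K}$. The *report of scale $j\ge1$* is the output of the randomizer on the vector with entries
$$y_{i_k}=\frac{|h_k|}{\sqrt{20j}}\,\big(X_{i_k}-\nu_{i_k},\ \eta_{i_k}\big)\in\mathbb R^2,$$
truncated in the order of revelation. Unrevealed arms of $S$ have $y_i=0$.

Let $\theta$ be the last kept step, and let $o_i=\mathbb E\sum_{k\le\theta}\mathbf 1\{i_k=i\}|h_k|\in[0,1]$. Since $i_k$, $h_k$ and the event $\{k\le\theta\}$ are determined before $X_{i_k}$ is revealed,
$$\mathbb EZ_i=\frac{o_i}{\sqrt{20j}}\,(\mu_i-\nu_i,\ \eta_i).\tag{4}$$
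The next lemma shows that the report exposes any hypothesis that misjudges the reward.

**Lemma 5.** $\ |r_\nu(S)-r_\mu(S)|\le2\sum_io_i|\nu_i-\mu_i|+2^{-j}$.

*Proof.* Let $\delta=\nu-\mu$, and define
$$D_k=\sum_{l\le k}|h_l\delta_{i_l}|,\qquad Q_k=\sum_{l\le k}h_l^2\big((X_{i_l}-\nu_{i_l})^2+\eta_{i_l}^2\big).$$
Put $D=\mathbb ED_\theta=\sum_io_i|\delta_i|$. We have $|\mathbb E[V_\theta-V_0]|\le D$. Also $\theta<\tau$ implies $Q_\theta\ge20j$. Hence
$$|r_\mu(S)-r_\nu(S)|\le D+\Pr(Q_\theta\ge20j).$$

Let $\theta'$ be the last $k\le\theta$ with $D_k\le1$. It is a stopping time because $D_k$ is predictable. Markov's inequality gives $\Pr(\theta'<\theta)\le D$. It remains to show that $\Pr(Q_{\theta'}\ge20j)\le2^{-j}$.

Condition on the history at a stopping time $k_0\le\theta'$, and let sums run over $k_0<l\le\theta'$. The identity
$$(V_l-V_{l-1})^2=V_l^2-V_{l-1}^2-2V_{l-1}(V_l-V_{l-1})$$
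gives $\mathbb E\sum h_l^2(X_{i_l}-\nu_{i_l})^2\le1+2\,\mathbb E\sum|h_l\delta_{i_l}|\le3$. The equality case of (3) then gives $\mathbb E\sum h_l^2v(\nu_{i_l})\le4$. Finally, $\sum h_l^2/K\le1$. So $Q_{\theta'}-Q_{k_0}$ has conditional mean at most 8.

Each increment of $Q$ is less than 4. After first reaching a multiple of 20, $Q$ must therefore grow by at least 16 to reach the next one. This happens by time $\theta'$ with conditional probability at most $1/2$. Iterating $j$ times proves the claim. ∎

### 4.2 Upper Bound under LDP

The server does not know $o_i$, which may be tiny. By (4), however, the *direction* of $\mathbb EZ_i$ determines $\mu_i$. So we test a value $x$ by projecting the data onto the normal to $(x-\nu_i,\eta_i)$. This is the device of Anderson and Rubin (1949), and it is valid whatever $o_i$ is.

**Algorithm 3 (Triggered-LDP).** Start with $\ell_i\equiv0$. Repeat the following *epoch* until round $T$.

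1. Obtain $(\nu,S)$ from Select.
2. For $j=1,2,\dots$, run a new *block* $b$ as follows.
   - Play $S$ for $n_j=2^j\lceil s^2L\rceil$ rounds with reports of scale $j$. Let $Y_b=\sum_tZ_t/(s\sqrt{n_j})$.
   - For $i\in S$, define
   $$\varphi_{b,i}(x)=\frac{\langle Y_{b,i},(\eta_i,\ \nu_i-x)\rangle}{\sqrt{\eta_i^2+(\nu_i-x)^2}},$$
   and add $(\varphi_{b,i}(x)^2-2a)_+$ to $\ell_i(x)$.
   - If $\sum_{i\in S}\varphi_{b,i}(\nu_i)^2>121L$, end the epoch.

**Theorem 5.** *Algorithm 3 is $\varepsilon$-LDP. Let $\Lambda=\ln(2m/\Delta)$. For monotone rewards and any $(\alpha,\beta)$-approximation oracle,*
$$\mathrm{Reg}(T)\le O\bigg(\frac{mJ\Lambda^2}{\varepsilon^2\Delta}\Big(\ln T+mKJ\Lambda\ln(m\ln T)\Big)\bigg),\qquad\text{where }J=O(\ln\ln(4K)).$$
*With probability at least $1-2/T$, it makes $O(\beta^{-1}mJ\sqrt T\ln^2T)$ oracle calls. Without monotonicity, the regret bound holds with $\alpha=1$ when Select is replaced by exact maximization.*

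The proof is in Appendix E. A Bernoulli MAB is a special case of this model, so the coefficient of $\ln T$ is optimal up to the factor $J\Lambda^2$.

For influence maximization on $n$ nodes and $m$ edges, with regret and gaps measured in nodes, the coefficient is $\tilde O(n^2m/(\varepsilon^2\Delta))$ on every directed graph. For comparison, the non-private bound of Wang and Chen (2017) has coefficient $O(n^2m^2/\Delta)$.

## 5. Conclusion and Future Work

For independent arms and Gini-smooth or bounded rewards, the dimension of the feedback does not multiply $\ln T$ under LDP. Up to logarithmic factors, this remains true with approximation oracles and with privately triggered arms. The dimension returns as a factor $K$ when arms may be correlated, and as a factor $\sqrt K$ in the minimax regret.

Two questions remain. We do not know whether an oracle-based algorithm can avoid the factor $\ln K$ in Theorem 1. For triggered arms, we have not determined the logarithmic factors or the best lower-order term in Theorem 5.

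## Appendices

In all three algorithms the user sends only the bit of Lemma 1, which proves the privacy claims.

### A. Proof of Theorem 1

*The good event.* Let $n^{(k)}=4^kn_0$. Stage $k\ge1$ of arm $i$ consists of the rounds in which $n_i=n^{(k-1)}$. Each arm has at most $H$ stages, which gives the bound on oracle calls. The weights $q_{t,i}$ of stage $k$ sum to at most $n^{(k)}+1\le5n^{(k-1)}$. Therefore
$$\zeta_{i,k}=\frac{1}{s\sqrt{2n^{(k)}}}\sum_{t\in\text{stage }k}\sqrt{q_{t,i}}\,\xi_{t,i}$$
is a noise vector.

With probability at least $1-2/T$, inequality (1) holds and every call to Select that meets the hypothesis of Lemma 3 satisfies (2). The complement costs at most $2\Delta_{\max}$. We work on this event.

*Confidence.* For any $x$,
$$\sum_{i\in S}\ell_i(x_i)\le L\quad\Longrightarrow\quad\sum_{i\in S}n_i(x_i-c_i)^2\le Kn_0+8s^2L=\rho.\tag{5}$$
We show by induction that $\sum_i\ell_i(\mu_i)\le8\ln T$ in every round. Initially the sum is zero.

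Suppose the bound has held so far. By (3), (5) and Cauchy–Schwarz, the weights of step 2 satisfy $\sum_iq_i\mathbb E(X_i-c_i)^2\le1/8$. Step 3 adds at most $1/8$. So all weights used so far were affordable.

Let $z_k$ be the value of $\sqrt{n_i}\,|c_i-\mu_i|$ after $k$ updates of arm $i$. Then $z_0\le\sqrt{n_0}$, and Lemma 4 gives $z_k\le z_{k-1}/2+\sqrt2s|\zeta_{i,k}|$. Hence
$$z_k^2\le\max\{n_0,\ 8s^2\max_l\zeta_{i,l}^2\}.$$
Since $n_0\ge8s^2a$, we get $\ell_i(\mu_i)\le\sum_l(\zeta_{i,l}^2-a)_+$. Summing over $i$ and using (1) closes the induction.

*One round.* Suppose $d=\Delta_{S_t}/(2\gamma)>0$. Both $\mu$ and $\nu$ lie in the ellipsoid of (5), and hence so does the segment between them. Take $z$ and $g$ from Fact 1(i), and put $w^2=\rho\sum_ig_i^2/n_i$.

Every point $x$ of the ellipsoid has $\sum_ig_i|x_i-c_i|\le w$. By (2), $\Delta_{S_t}\le r_\nu(S_t)-r_\mu(S_t)\le2\gamma w$, so $d\le w$. Since $v$ is 1-Lipschitz and $g_i\le1$,
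$$\sum_ig_i^2v(c_i)\le1+w,\qquad\rho\sum_ig_i^4/n_i\le w^2.$$
So $q_i=g_i^2/(8+16w)$ is feasible in step 2. With $\psi=\min\{d,d^2\}$, the weights actually used therefore satisfy
$$\rho\sum_i\frac{q_i}{n_i}\ge\frac{w^2}{8+16w}\ge\frac\psi{24}.$$
Arms with $n_i>48K\rho/\psi$ contribute at most $\psi/48$ to the left side. Thus
$$\psi\le48\rho\sum_{i\in S_t:\ n_i\le48K\rho/\psi}\frac{q_i}{n_i}.\tag{6}$$

*Summation.* Let $d_i=\Delta^i_{\min}/(2\gamma)$, so that $d_i\le d$ for $i\in S_t$. While $n_i$ has a given value $n$, the weights of arm $i$ sum to at most $5n$. We charge $d$ to base arms in three cases.

1. **$d\ge1$.** Charge the terms of (6). Only $O(\ln 2K)$ values of $n_i$ are at most $48K\rho=96K^2n_0$. So arm $i$ receives $O(\rho\ln2K)$ in total.

2. **$d<1$ and $n_I\le\rho/d^2$.** Then $d\le8q_I\sqrt{\rho/n_I}$, and we charge this to $I$. Arm $i$ receives at most $40\sqrt{\rho n}$ for each value $n\le\rho/d_i^2$. The total is $O(\rho/d_i)$.

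3. **$d<1$ and $n_i>\rho/d^2$ for all $i\in S_t$.** Dividing (6) by $d$ gives
$$d\le48\rho\sum_{i\in S_t:\ n_i\le48K\rho/d_i^2}\frac{q_i}{n_i}\min\Big\{\frac1{d_i},\sqrt{\frac{n_i}\rho}\Big\}.$$
The values $n_i\le\rho/d_i^2$ give a geometric series with sum $O(\rho/d_i)$. Each of the other $O(\ln2K)$ values gives $O(\rho/d_i)$.

Multiplying by $2\gamma$ proves the first bound. For the second, rounds with gap below $\Delta_0$ cost at most $T\Delta_0$. For the other rounds, repeat the summation with $d_i=\Delta_0/(2\gamma)$. Then optimize over $\Delta_0$. ∎

### B. Proof of Theorem 2

*The design.* The set $\mathcal G_k$ is compact and contains the unit vector of each $i\in U_k$. By Carathéodory's theorem, a maximizer $\pi$ over all distributions exists with at most $m+1$ atoms. It has $\bar g_i:=\mathbb E_\pi g_i^2>0$ on $U_k$. The first-order optimality condition is
$$\sum_{i\in U_k}g_i^2/\bar g_i\le|U_k|\le m\qquad\text{for all }g\in\mathcal G_k.\tag{7}$$
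The total weights $W_i$ of the phase are known at its start, and $W_i\ge4s^2mL\bar g_i/w_k^2$.

*The good event.* For each phase that fits within the horizon and each $i\in U_k$, let
$$\zeta_{i,k}=\frac1{s\sqrt{W_i}}\sum_t\sqrt{q_{t,i}}\,\xi_{t,i},$$
and set the other entries to zero. Since $N_k\ge4^k/K^2$, at most $mH$ phases fit. So Lemma 2 applies, and the failure of (1) costs at most $\Delta_{\max}$. Under (1), $\sum_{i\in S}\zeta_{i,k}^2\le L$ for all $S$ and $k$.

*Confidence.* Let $\mathcal G_0$ consist of all vectors in $[0,1]^m$ with at most $K$ nonzero entries. The sets $\mathcal G_k$ decrease, and the sets $\mathcal C_k$ are convex and decrease. By construction, for every $k\ge0$,
$$\sum_ig_i|x_i-c_i^k|\le w_k\qquad\text{for all }x\in\mathcal C_k,\ g\in\mathcal G_k.\tag{8}$$

Suppose $\mu\in\mathcal C_{k-1}$. Each $g\in\mathcal G_k$ lies in $G_S(z)$ for some $z\in\mathcal C_{k-1}$. Applying (3), and then (8) to both $z$ and $\mu$, gives
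$$\sum_ig_i^2\,\mathbb E(X_i-c_i^{k-1})^2\le1+2w_{k-1}=1+4w_k.$$
So the weights of phase $k$ are affordable. Lemma 4, (7) and Cauchy–Schwarz now give, for every $g\in\mathcal G_k$,
$$\sum_ig_i|c_i^k-\mu_i|\le\frac{w_{k-1}}4+s\sqrt L\Big(\sum_{i\in U_k}\frac{g_i^2}{W_i}\Big)^{1/2}\le w_k.$$
Thus $\mu\in\mathcal C_k$, and by induction this holds for every completed phase.

*Regret.* In step 1 of phase $k$, Fact 1(i) and (8) give $|r_x(S)-r_\mu(S)|\le2\gamma w_{k-1}$ for every remaining $S$. So optimal super arms survive, and every survivor has gap at most $8\gamma w_{k-1}=16\gamma w_k$.

Phase $k$ has at most $N_k+m+1\le2N_k$ rounds. The phases with $w_k\ge1$ have total length $O(s^2mL)$, so they cost $O(s^2mL\Delta_{\max})$. A phase with $w_k<1$ costs $O(\gamma s^2mL/w_k)$, and costs nothing once $16\gamma w_k<\Delta$. These costs sum to $O(\gamma^2s^2mL/\Delta)$. ∎

### C. Proof of Theorem 3

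We use Theorem 1 of Duchi et al. (2018). If two input distributions have total variation distance at most $u$, then the outputs of an $\varepsilon$-LDP mechanism have KL divergence at most $4(e^\varepsilon-1)^2u^2$. For $\varepsilon\le1$ this is at most $12\varepsilon^2u^2$.

*The instance.* Let $k=1$ for part (a) and $k=K$ for part (b). As in Kveton et al. (2015), the super arms are $m/k$ disjoint sets of size $k$. Let
$$r_x(S)=\gamma f\Big(\sum_{i\in S}x_i\Big),\qquad f(u)=\int_0^u\min\{1,(2-2z)_+\}\,dz.$$
The partial derivatives lie in $[0,\gamma]$ and vanish unless $\sum_{i\in S}x_i\le1$. So Assumptions 2 and 3 hold. Also $f(u)=u$ on $[0,1/2]$, so on all distributions below $r_\mu(S)$ is the mean of the linear reward $\gamma\sum_{i\in S}X_i$.

Put $p=\Delta/(\gamma k)$. Under $\mathcal D$, the arms of the first super arm are independent Bernoulli$(p)$ variables and all other arms are zero. For $j\ge2$, let $\mathcal D_j$ be obtained by making the arms of super arm $j$ Bernoulli$(2p)$. Then $j$ has gap $\Delta$ under $\mathcal D$, and is optimal by a margin $\Delta$ under $\mathcal D_j$.

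*The joint law on super arm $j$.* In part (a) there is only one arm. For one-arm reports, take the $K$ arms independent. For an algorithm that is consistent on correlated distributions, take them all equal.

In each case, when $j$ is played, the input of the mechanism has total variation distance $2p$ between $\mathcal D$ and $\mathcal D_j$. When another super arm is played, the distance is zero.

*Change of measure.* Let $N_j$ count the plays of $j$. By the chain rule, the KL divergence between the two transcript laws is at most $48\varepsilon^2p^2\,\mathbb E_{\mathcal D}N_j$. The Bretagnolle–Huber inequality for the event $\{N_j>T/2\}$ gives
$$\mathrm{Reg}_{\mathcal D}(T)+\mathrm{Reg}_{\mathcal D_j}(T)\ge\frac{T\Delta}4\exp\big(-48\varepsilon^2p^2\,\mathbb E_{\mathcal D}N_j\big).$$
Consistency implies $\liminf\mathbb E_{\mathcal D}N_j/\ln T\ge1/(48\varepsilon^2p^2)$. Multiplying by $\Delta$ and summing over the $m/k-1$ choices of $j$ gives $(m-k)k\gamma^2/(48\varepsilon^2\Delta)$. ∎

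### D. Proof of Theorem 4

*The instance.* Split the arms into $K$ groups of size $d=m/K\ge2$. A super arm takes one arm from each group, and $r_x(S)=\gamma K^{-1/2}\sum_{i\in S}x_i$. This satisfies Assumptions 2 and 3.

Let $\delta=\sqrt{m/T}/(23\varepsilon)\le1/2$. For $u\in\{0,\dots,d\}^K$, the arms are independent Bernoulli variables. Arm $j$ of group $k$ has mean $1/2+\delta$ if $u_k=j$, and mean $1/2$ otherwise. Let $P_u$ be the transcript law. When $u_k=0$, let $u^{kj}$ be obtained by setting $u_k=j$.

*Information.* We claim that
$$\sum_{k:\,u_k=0}\ \sum_{j=1}^d\mathrm{KL}(P_u\,\|\,P_{u^{kj}})\le33\,\varepsilon^2\delta^2T.\tag{9}$$
The argument follows the orthogonality method of Acharya et al. (2023).

Fix a round and its history. Let $\phi(z\mid x)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of the mechanism with respect to its output law at one fixed input. Raising the mean of a played fair arm $i$ by $\delta$ changes the output density by $2\delta\,\mathbb E_u[\phi(z\mid X)\chi_i]$, where $\chi_i=2X_i-1$. These $\chi_i$ are centered and orthonormal, so
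$$\sum_i\big(\mathbb E_u[\phi\chi_i]\big)^2\le\mathbb E_u(\phi-1)^2\le3\varepsilon^2.$$
All output densities are at least $1/e$. Bounding KL by $\chi^2$, the divergences of this round sum to at most $12e\,\varepsilon^2\delta^2\le33\varepsilon^2\delta^2$. The chain rule gives (9).

*Regret.* Draw the $u_k$ independently, with $\Pr(u_k=0)=1/2$ and $\Pr(u_k=j)=1/(2d)$ for $j\ge1$. Let $N_{kj}$ count the plays of arm $j$ of group $k$. The prior mass of $u^{kj}$ is $1/d$ times that of $u$, so the average regret is
$$\frac{\gamma\delta}{\sqrt K}\sum_u\Pr(u)\sum_{k:\,u_k=0}\frac1d\sum_j\mathbb E_{u^{kj}}[T-N_{kj}].$$
Pinsker's inequality gives $\mathbb E_{u^{kj}}N_{kj}\le\mathbb E_uN_{kj}+T\sqrt{\mathrm{KL}(P_u\|P_{u^{kj}})/2}$. Also $\sum_jN_{kj}=T$, and $u$ has $K/2$ zeros on average. By Cauchy–Schwarz and (9), the average regret is at least
$$\frac{\gamma\delta T}{\sqrt K}\bigg(\frac K4-\sqrt{\frac K2\cdot\frac{33\varepsilon^2\delta^2T}{2d}}\bigg)\ge\frac{\gamma\delta T\sqrt K}8=\frac{\gamma\sqrt{mKT}}{184\,\varepsilon}.\qquad∎$$

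### E. Proof of Theorem 5

The proof counts how often an optimistic hypothesis can be refuted, in the spirit of Jiang et al. (2017).

*Cells.* Data centered at $\nu_i$ tests only values near $\nu_i$ efficiently, so we group nearby values. Let $p_l=2^{-2^l}$, and let $l^*$ be the least $l\ge0$ with $p_l^2\le1/K$. Partition $[0,1/2]$ into $[0,p_{l^*}]$ and the intervals $(p_{l+1},p_l]$ for $l<l^*$. Partition $(1/2,1]$ symmetrically.

There are $J=2(l^*+1)$ cells, so $J=O(\ln\ln(4K))$ and $J\le2m$. Since $p_l^2=p_{l+1}$ and $v(x)\ge x/2$ on $[0,1/2]$, any two points $x,x'$ of one cell satisfy
$$(x-x')^2\le2\big(v(x)+1/K\big).\tag{10}$$

*Blocks.* Consider a completed block $b$ of scale $j$, with hypothesis $\nu^b$ and corresponding $\eta^b$. By (4),
$$Y_{b,i}=\omega_{b,i}(\mu_i-\nu^b_i,\ \eta^b_i)+\zeta_{b,i},\qquad\omega_{b,i}=\frac{o_i}s\sqrt{\frac{n_j}{20j}},$$
where $\zeta_b=\sum_t\xi_t/(s\sqrt{n_j})$. Note that $\omega_{b,i}^2\le\min\{2^jL,T\}$. Moreover,
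$$\bigg|\varphi_{b,i}(x)-\frac{\omega_{b,i}\,\eta_i^b\,(\mu_i-x)}{\sqrt{(\eta_i^b)^2+(\nu_i^b-x)^2}}\bigg|\le\|\zeta_{b,i}\|.\tag{11}$$

*The good event.* Let $M_0=(mJH+1)H+1$. The entries of $\zeta_b$ over the first $M_0$ completed blocks, padded with zeros, form a noise vector of dimension $2mM_0\le(mH)^4$. As in Appendix A, with probability at least $1-2/T$, inequality (1) holds and Select never fails under the hypothesis of Lemma 3. The complement costs at most 2, and we work on this event.

For now consider only the first $M_0$ blocks. By (11) at $x=\mu_i$,
$$\sum_i\ell_i(\mu_i)\le\sum_{b,i}(\|\zeta_{b,i}\|^2-2a)_+\le8\ln T.$$
So every selected pair satisfies (2).

*Two inequalities.* Fix an epoch with pair $(\nu,S)$, and let $\delta=\nu-\mu$. Each block has $\|\zeta_b\|^2\le2Ka+8\ln T\le2L$. By (11) at $x=\nu_i$ and the triangle inequality, a completed block $b$ of this epoch satisfies
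$$\sum_{i\in S}\omega_{b,i}^2\delta_i^2\ \begin{cases}\ge91L&\text{if it ends the epoch,}\\ \le155L&\text{otherwise.}\end{cases}\tag{12}$$

Call $(b,i)$ *relevant* if $b$ belongs to an earlier epoch, $i$ lies in both $S$ and the action of $b$, and $\nu^b_i$ is in the cell of $\nu_i$. For such a pair, (10) and (11) give
$$\omega_{b,i}^2\delta_i^2\le6\varphi_{b,i}(\nu_i)^2+6\|\zeta_{b,i}\|^2.$$
By (1) and (2), every set $\mathcal P$ of relevant pairs therefore satisfies
$$\sum_{(b,i)\in\mathcal P}\omega_{b,i}^2\delta_i^2\le12L+24a|\mathcal P|.\tag{13}$$

*Counting epochs.* Take any collection of epochs whose completed blocks all have $\omega_{b,i}^2\le\Omega$, where $\Omega\ge L/K$. For each arm $i$ and each cell, keep a *record*. It is the maximum of $L/K$ and of the values $\omega_{b,i}^2$ seen so far in the collection with $\nu_i^b$ in that cell.

At the start of an epoch of the collection, let $\Gamma_i$ be the record of arm $i$ and the cell of $\nu_i$. Applying (13) with $|\mathcal P|\le K$ gives
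$$\sum_{i\in S}\Gamma_i\delta_i^2\le L+12L+24aK\le37L.$$
By (12), the block that ends the epoch more than doubles some record. So the collection contains at most
$$mJ\log_2(K\Omega/L)\tag{14}$$
finished epochs.

If any block is completed then $T\ge L\ge K$, so we may apply (14) to all epochs with $\Omega=T$. This gives at most $mJH$ finished epochs. Every epoch has at most $H$ completed blocks, so fewer than $M_0$ blocks are ever completed. Hence the preceding argument covers the whole run. It also gives the bound on oracle calls.

*Bad epochs.* Call an epoch *bad* if $\Delta_S\ge\Delta$. Let $j_0=\lceil\log_2(2/\Delta)\rceil$. Consider a completed block $b$ of scale $j\ge j_0$ in a bad epoch. Lemma 5 and (2) give $\sum_io_i|\delta_i|\ge\Delta_S/4$, that is,
$$n_j\Delta_S^2\le320\,js^2\Big(\sum_{i\in S}\omega_{b,i}|\delta_i|\Big)^2.\tag{15}$$
If $b$ does not end the epoch, the square is at most $155KL$ by (12). Then $2^j/j=O(K/\Delta^2)$. So all blocks of bad epochs have scale at most some $j_1=O(\Lambda)$. By (14) with $\Omega=2^{j_1}L$, the number of bad epochs is $M=O(mJ\Lambda)$.

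*Regret.* If the last block started in an epoch has scale $j+1$, the epoch lasts at most $4\cdot2^j\lceil s^2L\rceil$ rounds. Gaps are at most 1, so the bad epochs with $j<j_0$ cost $O(Ms^2L/\Delta)$ in total.

In every other bad epoch, call the block of scale $j$ its *representative*. This block is completed and does not end the epoch.

For a representative $b$ and $i\in S$, let $N_{b,i}=L/K+\sum_{b'}\omega_{b',i}^2$. The sum runs over the representatives $b'$ up to and including $b$ that contain $i$ and have $\nu_i^{b'}$ in the cell of $\nu_i^b$. By (12), and (13) with $|\mathcal P|\le KM$,
$$\sum_{i\in S}N_{b,i}\delta_i^2\le168L+24aKM.$$
Applying Cauchy–Schwarz to (15), the regret of the epoch is at most
$$4n_j\Delta_S\le O\Big(\frac{s^2\Lambda(L+aKM)}\Delta\Big)\sum_{i\in S}\frac{\omega_{b,i}^2}{N_{b,i}}.$$

For a fixed arm and cell, the inequality $x/(N+x)\le\ln(1+x/N)$ shows that the ratios $\omega_{b,i}^2/N_{b,i}$ sum to at most $\ln(1+KM2^{j_1})=O(\Lambda)$. There are $mJ$ pairs of an arm and a cell. Therefore
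$$\mathrm{Reg}(T)\le O\Big(\frac{s^2mJ\Lambda^2(L+aKM)}{\Delta}\Big).$$
Substituting the values of $s$, $a$, $L$ and $M$ completes the proof. ∎
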